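# Sorting with a Subgroup: Tight Bounds for Coset Representations of Quotient Feature Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Sannai, Imaizumi and Kawano (2021) bound the generalization error of networks invariant under a group $G\le S_n$ by representing the quotient feature space inside the cube. Their representation is a union of sorted simplices, one for each coset of $G$. We determine how much it can achieve when the coset representatives are chosen optimally. The main step is a theorem on how well a subgroup can sort. For every transitive $G$, there is an ordering of the coordinates along which any input, after a permutation from $G$, crosses each level $O(n/|G|^{1/n})$ times. This is optimal up to an absolute constant, and a layered formula gives the optimum for every permutation group. We deduce the least metric entropy of a coset representation at every radius. The bounds match within a logarithmic factor for all groups, and within an absolute constant for point clouds, graphs, and all transitive groups without a 3-cycle. For $N$ points in $\mathbb R^d$, $d\ge2$, the best canonization based on comparisons needs $\exp(\Theta(dN^{1-1/d}))$ samples at fixed accuracy. For fixed $d$, the quotient itself has only polynomial covering numbers.

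## 1 Introduction

A function on $I=[0,1]^n$ that is invariant under $G\le S_n$ is a function on the *quotient feature space* (QFS) $\Delta_G=I/G$. For the symmetric group, sorting identifies the QFS with the simplex $\Delta=\{x\in I: x_1\ge\dots\ge x_n\}$. For a general group, Sannai et al. (2021, Proposition 3) choose representatives $g_1,g_2,\dots$ of $G\backslash S_n$ and form $D=\bigcup_k g_k\Delta$. We call such a set a *chamber domain*. Their analysis passes through the inequalities
$$\mathcal N_\varepsilon(\Delta_G)\le \mathcal N_\varepsilon(D)\le C/(|G|\varepsilon^n),\tag{1}$$
where $\mathcal N_\varepsilon$ is the sup-norm covering number and $\varepsilon$ is sufficiently small in terms of $n$.

Every choice of representatives gives the same volume $\mathrm{vol}(\Delta_G)=1/|G|$, so the choice is invisible as $\varepsilon\to0$. At a fixed radius and large $n$, it matters greatly. It also has an algorithmic meaning: chamber domains correspond exactly to the canonizations that only compare entries of the input, such as lexicographic sorting. We study the best possible choice and obtain two results.

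*(i) Volume determines how well a group can sort.* A sorted vector crosses every level at most once. For a transitive group, we prove that the best achievable number of crossings is, up to absolute constants,
$$\kappa(G)=n\cdot\mathrm{vol}(\Delta_G)^{1/n}.$$
Theorem 2 gives the answer for all permutation groups.

*(ii) Limit of coset representations.* The same quantity controls the entropy of the best chamber domain, and the number of samples needed to learn on it.

**Theorem 1** (Special case of Theorems 3 and 4). *Suppose that $G$ contains no 3-cycle and acts faithfully on each of its orbits. Let $m_D(\varepsilon)$ be the sample size at which Lipschitz networks on $D$ reach generalization gap $\varepsilon\le1/16$. Then, up to absolute constants,*
$$\min_D\log m_D(\varepsilon)\asymp\min_D\log\mathcal N_\varepsilon(D)\asymp n\log\Big(1+\frac{\mathrm{vol}(\Delta_G)^{1/n}}{\varepsilon}\Big).$$
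*One domain attains this order for all $\varepsilon$ simultaneously.*

| Data | Group | $\kappa(G)$ | $\min_D\log\mathcal N_{1/4}(D)$ |
|---|---|---|---|
| Set of $n$ scalars | $S_n$ | $1$ | $\log n$ |
| $N$ points in $\mathbb R^d$ | $S_N$ | $dN^{1-1/d}$ | $\kappa(G)$ |
| $N\times d$ matrix | $S_N\times S_d$ | $N^{1-1/d}d^{1-1/N}$ | $\kappa(G)$ |
| Graph on $N$ nodes | $S_N\le S_{N^2}$ | $N^2$ | $\kappa(G)$ |
| $b$ sets of $a$ scalars | $S_a\wr S_b$ | $b^{1-1/a}$ | between $\kappa(G)$ and $\kappa(G)\log n$ |

Table 1: Examples, up to absolute constants. All parameters are at least 2.

### 1.1 Related Work

Chen et al. (2023) and Tahmasebi and Jegelka (2024) obtain rates of the form $(|G|m)^{-1/n}$ on the quotient, with constants depending on the space. The work closest to ours is Sverdlov et al. (2026). For point clouds, they prove that lexicographic sorting has covering numbers exponential in $N$, while the quotient and Hilbert curve ordering have polynomial ones. Our lower bound applies to every comparison rule and every group. Our upper bound shows that the best comparison rule lies strictly between their two examples. Particular fundamental domains cut out by coordinate comparisons appear in Aslan et al. (2023) and Verschae et al. (2023). The latter show that the Schreier–Sims domain can contain exponentially many equivalent binary vectors.

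For point clouds in fixed dimension, the exponent $1-1/d$ in Theorem 2 is classical. It occurs for shortest paths (Few, 1955) and for paths with low crossing number (Chazelle and Welzl, 1989). Our construction in Proposition 1 extends the ordering of points by a Z-curve in rank space (Qi et al., 2018). The new content of Theorem 2 is that one formula holds for all permutation groups, with absolute constants.

The lower bound in Theorem 3 adapts the idea of cutting a maximal chain of sets into pieces. This idea comes from the study of set systems with many maximal chains (Johnson et al., 2015; Ameli et al., 2026). Andoni et al. (2026) treat that problem by entropy. We need a chain in every orbit of a group, which is more than having many chains.

Duyan et al. (2018) show that $|G|^{1/n}$ determines the distinguishing number of a transitive group. Like them, we have to control linked alternating factors. We also use structure forests (see Babai et al., 1997), Wielandt's method of minimal subnormal subgroups, Bochert's commutator trick, and the principal partition of a submodular function (Fujishige, 1980).

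### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. Logarithms are natural. The symbols $\lesssim$, $\asymp$, $O$ and $\Theta$ hide absolute constants. $\mathcal N_\varepsilon(X)$ is the least number of closed sup-norm balls of radius $\varepsilon$, centered in $X$, that cover $X$.

For a $G$-invariant set $W\subseteq[n]$, $G^W$ is the group induced on $W$. For any $X\subseteq[n]$, $G[X]$ is the subgroup fixing all points outside $X$. The number of orbits of $G[X]$ on the colorings $[k]^X$ is $p_X(k)$. A set $F$ is a *block* if each $gF$ equals $F$ or is disjoint from it. A block may meet several orbits. Full proofs are in the Supplement.

## 2 Definition and Problem Setting

### 2.1 Chamber Domains

The group acts by $(gx)_i=x_{g^{-1}i}$. A *chamber* is a set $\sigma\Delta$ with $\sigma\in S_n$.

**Definition 1** (Chamber domain). A *chamber domain* $D$ for $G$ is a union of chambers, one from each $G$-orbit of chambers. We let $\phi_D(x)$ be the lexicographically largest point of $Gx\cap D$.

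If $x$ has distinct entries, then $Gx\cap D$ is a single point. The permutation leading to it depends only on the relative order of the entries. Conversely, any canonization with this property agrees with some $\phi_D$ on such inputs.

### 2.2 Formulation of Learning Problem

Let $\mathcal F_D$ consist of the invariant functions $f\circ\phi_D$, where $f:I\to[0,1]$ is a ReLU network of any size that is 1-Lipschitz in the sup norm. Data are drawn independently from a distribution $P$ on $I\times[0,1]$, and the loss is the absolute error. With expected loss $R$ and empirical loss $R_m$, put
$$\mathcal G(\mathcal F_D)=\sup_{f\in\mathcal F_D}|R(f)-R_m(f)|,\qquad m_D(\varepsilon)=\min\{m:\sup_P\mathbb E\,\mathcal G(\mathcal F_D)\le\varepsilon\}.$$

## 3 Sorting with a Subgroup

Let $\pi$ be an ordering of $[n]$. For $A\subseteq[n]$, let $\partial_\pi A$ count the consecutive pairs with exactly one member in $A$. The *sublevel sets* of $x$ are the sets $\{i:x_i\le t\}$. Put
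$$\mathrm{cr}_\pi(x)=\max_t\partial_\pi\{i:x_i\le t\},\qquad \mathrm{tv}_\pi(x)=\sum_{i<n}|x_{\pi(i+1)}-x_{\pi(i)}|.$$
Integration over $t$ gives $\mathrm{tv}_\pi\le\mathrm{cr}_\pi$ on $I$. We measure the sorting ability of $G$ by
$$\mathrm{cr}(G)=\min_\pi\max_{x\in I}\min_{g\in G}\mathrm{cr}_\pi(gx),$$
and define $\mathrm{tv}(G)$ in the same way.

An intransitive group may sort some coordinates perfectly and leave others fixed. We therefore split its volume into layers.

**Definition 2** (Layers). Let $W_0=\emptyset$. While $W_{j-1}\ne[n]$, let $W_j$ be a largest invariant set $W\supsetneq W_{j-1}$ minimizing
$$\big(|G^W|/|G^{W_{j-1}}|\big)^{1/|W\setminus W_{j-1}|}.$$
Let $\gamma_j$ be the minimum, $U_j=W_j\setminus W_{j-1}$, and $n_j=|U_j|$. Define
$$\kappa(G)=\sum_j n_j/\gamma_j.$$

If $G$ is faithful on each orbit, in particular if it is transitive, there is one layer and $\kappa(G)=n|G|^{-1/n}$.

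**Theorem 2** (Sorting with a subgroup). *For every $G\le S_n$,*
$$\frac{\kappa(G)}{8e}\le\mathrm{tv}(G)\le\mathrm{cr}(G)\lesssim\kappa(G).$$

The lower bound is a weighted volume argument. For the upper bound, call $\mathcal A\subseteq2^U$ a *sorting family* for $H\le\mathrm{Sym}(U)$ if every $x\in\mathbb R^U$ has an $H$-translate whose sublevel sets all lie in $\mathcal A$. It suffices to check vectors with distinct entries, since breaking ties only adds sublevel sets.

### 3.1 Array Case

**Definition 3** (Array). An *array* of $G$ is a set $F\subseteq[n]$ identified with $[a]\times[d]$, where $a\ge3$, such that $G[F]$ contains the row permutation $(i,l)\mapsto(\sigma i,l)$ for every $\sigma\in\mathrm{Alt}(a)$. It is *$k$-crowded* if $p_B(k)<a$ for its rows $B$.

All rows have the same $p_B(k)$, by conjugation. In any $k$-coloring of a $k$-crowded array, two rows are equivalent.

**Proposition 1.** *Let $F$ be a $k$-crowded array, with $k$ a power of two, and let $\pi$ order $F$ column by column. Then $G[F]$ has a sorting family $\mathcal A$ on $F$ with $\partial_\pi A\le11|F|/k$ for all $A\in\mathcal A$. If $d\ge2$, this family also satisfies $\log|\mathcal A|\lesssim|F|/k$.*

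### 3.2 General Finite Group Case

The main structural step is that a small volume forces a crowded array.

**Proposition 2.** *There is an absolute constant $K$ such that, for every integer $k\ge1$, every $G\le S_n$ with $|G|>(Kk)^n$ has a $k$-crowded array that is a block.*

The translates of this array are disjoint and can be sorted independently. Removing them and repeating gives the next result. We use the condition
$$G\text{ contains no 3-cycle and is faithful on each of its orbits.}\tag{$*$}$$

**Proposition 3.** *Let $H\le\mathrm{Sym}(U)$ and $\gamma\ge1$ satisfy $|H^W|\ge\gamma^{|W|}$ for every $H$-invariant $W$. Then there are an ordering $\pi$ of $U$ and a sorting family $\mathcal A$ for $H$ with $\partial_\pi A\lesssim|U|/\gamma$ for all $A\in\mathcal A$. If $H$ satisfies $(*)$, one can also ensure $\log|\mathcal A|\lesssim|U|/\gamma$.*

Each layer satisfies this hypothesis.

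**Lemma 1.** *We have $1\le\gamma_1\le\gamma_2\le\cdots$, $\gamma_j\le n_j$, and $|G^{W_j}|=\prod_{i\le j}\gamma_i^{n_i}$. Let $H_j$ be the group induced on $U_j$ by the pointwise stabilizer of $W_{j-1}$. Then $|H_j^W|\ge\gamma_j^{|W|}$ for every $H_j$-invariant $W\subseteq U_j$.*

## 4 Covering Numbers and Generalization Bound

Define
$$E_G(\varepsilon)=\sum_jn_j\log\Big(1+\frac1{\gamma_j\varepsilon}\Big),\qquad E_G^+(\varepsilon)=\sum_jn_j\log\Big(1+\frac1{\gamma_j\varepsilon}\Big)\log(2+\gamma_j\varepsilon).$$
For $\varepsilon\le1$ we have $E_G^+\le E_G\log(2+n)$. Also $E_G(1/4)\asymp\kappa(G)$.

**Theorem 3** (Best chamber domain). *Let $G\le S_n$.*

1. *Every chamber domain satisfies $\log\mathcal N_\varepsilon(D)\ge E_G(\varepsilon)/24$ for all $0<\varepsilon\le1/4$.*
2. *Some chamber domain $D^\star$ satisfies $\log\mathcal N_\varepsilon(D^\star)\lesssim E_G^+(\varepsilon)$ for all $0<\varepsilon\le1/4$. Under $(*)$, $E_G^+$ can be replaced by $E_G$.*

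**Theorem 4** (Generalization on chamber domains). *Let $0<\varepsilon\le1/16$. Every chamber domain satisfies $\log m_D(\varepsilon)\gtrsim E_G(\varepsilon)$. Moreover, $\log m_{D^\star}(\varepsilon)\lesssim E_G^+(\varepsilon)$, and under $(*)$, $\log m_{D^\star}(\varepsilon)\asymp E_G(\varepsilon)$.*

The action of $S_N$ on $N\times d$ matrices satisfies $(*)$ for $N,d\ge2$, with $\gamma_1=(N!)^{1/(dN)}\asymp N^{1/d}$. This gives the following.

**Corollary 1** (Point clouds). *For $N,d\ge2$ and $0<\varepsilon\le1/16$,*
$$\min_D\log m_D(\varepsilon)\asymp dN\log\Big(1+\frac1{\varepsilon N^{1/d}}\Big).$$
*For $\varepsilon\ge N^{-1/d}$, this has order $dN^{1-1/d}/\varepsilon$.*

**Remark 1** (The logarithm). The extra factor in $E_G^+$ cannot be removed for all groups. For $S_n$, a chamber domain is one chamber, with $\binom{n+q}{q}$ points on the grid of spacing $1/q$. By (6) below, its entropy has order $E_G^+(\varepsilon)$.

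*Proof sketch for Theorem 3.* A chamber domain is closed under applying a nondecreasing function to all entries. Volume forces it to contain many points of a fine grid. Each such point is determined by its roundings to several shifted coarse grids, and these roundings again give points of the domain. Thus volume forces entropy at coarse radii as well. For the upper bound, we select the chambers given by Proposition 3 and count their sublevel sets.

## 5 Discussion and Comparison

### 5.1 Relation with Sannai et al. (2021)

For one layer, the expression in (1) has logarithm $n\log(\mathrm{vol}(\Delta_G)^{1/n}/\varepsilon)+\log C$. Under $(*)$, Theorem 3 shows that adding 1 inside the first logarithm gives the correct order at every radius, for optimally chosen representatives.

The first inequality in (1), however, can lose an exponential factor for every choice of representatives. Counting histograms shows that the point cloud QFS satisfies
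$$\log\mathcal N_\varepsilon(\Delta_G)\le\lceil1/(2\varepsilon)\rceil^d\log(N+1).$$
Fix an integer $t\ge2$, take $N=2^{td}$ and $n=dN$, and let $d\to\infty$. Then every chamber domain satisfies
$$\log\mathcal N_{1/4}(D)\gtrsim2^{-t}n,\qquad\text{whereas}\qquad\log\mathcal N_{1/4}(\Delta_G)\le n^{1/t}\log(n+1).$$

### 5.2 Scope of the Lower Bound

Our lower bounds concern the route (1) and the models $f\circ\phi_D$, which are generally discontinuous. They do not apply to networks that are themselves invariant and Lipschitz. They also show that the polynomial bound of Sverdlov et al. (2026) for Hilbert ordering requires access to the numerical values of the entries. No rule based on ranks achieves it, whatever its running time.

## 6 Conclusion

We determined how well every permutation group can sort, up to absolute constants, in terms of the layered volume of its QFS. This gives the optimal entropy and logarithmic sample complexity of coset representations under $(*)$. For other groups, our entropy bounds can differ by a logarithmic factor.

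## A Supplement

### A.1 Proof for Section 3.1

**Proof of Proposition 1.** Write $k=2^s$, $\mu=|F|/k=ad/k$, and $p=p_B$. Constant colorings show that $k\le p(k)<a$, so $d\le\mu$.

If $d=1$, an even permutation sorts the entries, except possibly for an exchange of the last two. Each level is then crossed at most twice. Assume from now on that $d\ge2$.

*Types.* The groups $G[B]$ of the rows all correspond to one group $\Gamma\le S_d$. For $0\le r\le s$, an *$r$-type* is a $\Gamma$-orbit on $\{0,\dots,2^r-1\}^d$. The map $c\mapsto\lfloor c/2\rfloor$ on colors sends each $r$-type with $r\geq 1$ to an $(r-1)$-type, its parent. The types thus form a rooted tree.

Order the children of each type. Going down the tree, choose a representative coloring for each type that maps to the representative of its parent. This is possible because the parent map commutes with $\Gamma$. These choices do not depend on the input.

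Let $\lambda=2^{s-r}$, and regard a color at level $s$ as a pair consisting of a color at level $r$ and an element of $[\lambda]$. An $s$-type determines an $r$-type and a multiset of $d$ elements of $[\lambda]$. All combinations occur. Hence
$$a>p(2^s)\ge\binom{\lambda+d-1}{d}p(2^r)\ge\tfrac12\,4^{s-r}p(2^r).\tag{2}$$

Let $w_r$ be the total number of occurrences of a given color in the representatives of all $r$-types. Permuting the colors permutes the types, so $w_r$ does not depend on the color. By (2),
$$w_r=d\,p(2^r)/2^r\le2^{r-s+1}\mu.\tag{3}$$

*Arrangement.* Take an input with distinct entries. Give the entry of rank $\rho\in\{0,\dots,|F|-1\}$ the level-$r$ color $\lfloor2^r\rho/|F|\rfloor$. Each level-$r$ color is used at most $2|F|/2^r$ times.

Apply $\Gamma$ to each row so that its level-$s$ coloring is the representative of its type. Its coarser colorings are then representatives too. Next arrange the rows in the depth-first order of their $s$-types. Two rows have the same $s$-type, so an even permutation suffices. For each $r$, the rows of any $r$-type are now consecutive.

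Let $\mathcal A$ consist of all sublevel sets of all inputs arranged in this way. A nonempty $A\in\mathcal A$ consists of the entries of rank at most some $\tau$. Let $c_r$ be the level-$r$ color of rank $\tau$. Entries with a smaller level-$r$ color belong to $A$, and entries with a larger one do not.

*Crossings.* Consider two vertically adjacent entries separated by $A$. If their rows have the same $s$-type, both entries have level-$s$ color $c_s$. There are at most $2\mu$ such pairs.

Otherwise, let $r\ge1$ be the first level at which the types of the two rows differ. The rows have the same level-$(r-1)$ coloring, so both entries have color $c_{r-1}$. The upper row is the last row of its $r$-type, and its entry has one of the two level-$r$ colors refining $c_{r-1}$. There are therefore at most $2w_r$ such pairs. Including the $d-1$ pairs joining the columns, (3) gives
$$\partial_\pi A\le2\mu+\sum_{r=1}^s2w_r+d\le11\mu.$$

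*Counting.* We encode $A$. First record $\tau$, or that $A$ is empty. By (2) with $r=0$, we have $k^2\le2a$ and hence $\mu\ge\sqrt{|F|}$. So there are $|F|+1\le e^{O(\mu)}$ choices.

Call an $r$-type *active* if it uses the color $c_r$. The root is active, as is the parent of every active type. For $1\le r\le s$, record the number of rows of each $r$-type whose parent is active. There are at most $2w_r\le\alpha_r:=4\cdot2^{r-s}\mu$ such types. Each of these rows contains an entry of color $c_{r-1}$, so the recorded numbers sum to at most $\beta_r:=4\cdot2^{s-r}\mu$. The logarithm of the number of possible records is at most
$$\sum_r\alpha_r\log\big(e(1+\beta_r/\alpha_r)\big)\le4\mu\sum_{i\ge0}2^{-i}\log\big(e(1+4^i)\big)\lesssim\mu.$$

Going down the tree, the record determines the positions of the rows of every recorded type. If a row has an inactive type at some level, the first such type is recorded, and its representative determines $A$ on that row. Every other row has a known, active $s$-type. Only the at most $2\mu$ entries of color $c_s$ remain undecided, and their positions are known. They contribute at most $2^{2\mu}$ further choices. ∎

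### A.2 Proof for Section 3.2

We use the following bounds of Maróti (2002, Corollaries 1.1 and 1.2), which rely on the classification of finite simple groups. A primitive group $Q$ of degree $r$ that does not contain $\mathrm{Alt}(r)$ satisfies
$$|Q|<3^r\qquad\text{and}\qquad|Q|<50\,r^{\sqrt r}.\tag{4}$$

**Proof of Proposition 2.**

*Step 1: Factoring the order.* For one point in each orbit, take a maximal chain of subgroups from its stabilizer to $G$. The corresponding blocks and their translates form a $G$-invariant forest under inclusion. Its roots are the orbits and its leaves are the singletons. A non-leaf node $v$ has $a_v\ge2$ children of a common size $d_v$. Its stabilizer $G_v$ induces a primitive group $P_v$ on these children. Counting nodes gives $\sum_va_v\le2n$.

List the non-leaf nodes as $v_1,v_2,\dots$ in nonincreasing order of size. Let $M_i$ be the subgroup stabilizing every child of $v_1,\dots,v_{i-1}$. Then $M_i$ stabilizes $v_i$, and $M_{i+1}$ is the kernel of its action on the children of $v_i$. Denote the image of this action by $Q_{v_i}$. Each $M_i$ is subnormal in $G$, each $Q_v$ is subnormal in $P_v$, and $|G|=\prod_v|Q_v|$.

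Call $v$ *heavy* if $a_v\ge16d_v^2$ and $Q_v\supseteq\mathrm{Alt}(a_v)$. The other nodes contribute $e^{O(n)}$ to the product:

- If $a_v\ge16d_v^2$ and $v$ is not heavy, then either $Q_v$ is trivial or $P_v\not\supseteq\mathrm{Alt}(a_v)$. Thus $|Q_v|\le3^{a_v}$ by (4).
- If $a_v<16d_v^2$, then $\log|Q_v|\le|v|\log(16d_v^2)/d_v$. Along the nodes containing a given point, $d_v$ at least doubles at each step. These terms therefore sum to at most $n\sum_{i\ge0}2^{-i}\log(16\cdot4^i)=O(n)$.

*Step 2: A subgroup for each alternating node.* Suppose $a_u\ge5$ and $P_u\supseteq\mathrm{Alt}(a_u)$. Consider the subnormal subgroups of $G_u$ whose image contains $\mathrm{Alt}(a_u)$. This class is closed under intersection. Indeed, take subnormal chains $(X_i)$ and $(Y_j)$ from $G_u$ down to two of its members. We have
$$[X_{i-1}\cap Y_j,\ X_i\cap Y_{j-1}]\le X_i\cap Y_j.$$
Since $\mathrm{Alt}(a_u)$ is perfect, induction on $i+j$ shows that the image of each $X_i\cap Y_j$ contains it.

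Let $L_u$ be the smallest member of the class. Its image is exactly $\mathrm{Alt}(a_u)$. By minimality and simplicity, the kernel $L_u^\circ$ contains every proper subnormal subgroup of $L_u$. Also $L_{gu}=gL_ug^{-1}$ for $g\in G$.

*Step 3: Linked nodes.* Fix a heavy node $v=v_i$, and write $a=a_v$, $b=d_v$, $L=L_v$. Minimality gives $L\le M_i$. Thus $L$ is subnormal in $M_i$, and hence in $G$. Let $\mathcal U_v$ be the set of nodes that $L$ stabilizes and on whose children it acts nontrivially. We claim that
$$a_u=a,\qquad d_u\le b,\qquad L_u=L\qquad(u\in\mathcal U_v).\tag{5}$$

Such a node is not among $v_1,\dots,v_{i-1}$, so $a_u\le|u|\le ab\le a^2/16$. The kernel of $L$ on its children lies in $L_v^\circ$, so the image has $\mathrm{Alt}(a)$ as a quotient. In particular $a_u\ge a$. Since $a\ge16$ and $a!\ge a^{a/2}$,
$$|P_u|\ge a!/2>50(a/4)^{a/2}\ge50\,a_u^{\sqrt{a_u}}.$$
By (4), $P_u$ contains $\mathrm{Alt}(a_u)$. The image of $L$ is nontrivial and subnormal in $P_u$, so it is $\mathrm{Alt}(a_u)$ or $S_{a_u}$. Having $\mathrm{Alt}(a)$ as a quotient forces $a_u=a$ and the kernel to be $L_v^\circ$. Now $L_u$ is a subnormal subgroup of $L$ not contained in $L_v^\circ$, so $L_u=L$. Finally $d_u=|u|/a\le b$. This proves (5).

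The nodes in $\mathcal U_v$ are disjoint, since $L$ stabilizes no proper descendant of any of them. Their union $F_v$ is the support of $L$. Indeed, every point of such a node is moved, and for any moved point, the smallest $L$-stable node containing it belongs to $\mathcal U_v$.

The set $F_v$ is a block. To see this, suppose that $u$ meets $gu'$, where $u,u'\in\mathcal U_v$. Both nodes have size at least $a$ and children of size at most $b<a$, so neither properly contains the other. Thus $u=gu'$. Then (5) gives $L=gLg^{-1}$, and so $gF_v=F_v$.

As $a>6$, all transitive actions of $L/L_v^\circ\cong\mathrm{Alt}(a)$ on $a$ points are equivalent. Number the children of the nodes in $\mathcal U_v$ compatibly, and let the row $B_l$ be the union of the $l$-th children. Then $L$ acts as $\mathrm{Alt}(a)$ on $B_1,\dots,B_a$. These rows have a common size $d\le b|\mathcal U_v|$.

Call $v$ *narrow* if $|\mathcal U_v|\le\sqrt a$. In that case $d\le a/4$.

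Distinct heavy nodes have distinct groups $L_v$, because $L_{v_i}$ stabilizes the children of all earlier nodes. By (5), no node belongs to two of the sets $\mathcal U_v$. If $v$ is heavy but not narrow, then
$$\log|Q_v|\le a\log a\le a\sqrt a\le\sum_{u\in\mathcal U_v}a_u.$$
These terms sum to at most $2n$. With Step 1, we obtain an absolute constant $K_0$ such that
$$|G|\le K_0^n\prod_{v\text{ narrow}}a_v!\,.$$

*Step 4: Narrow nodes give arrays.* Let $v$ be narrow. If $d=1$, then $F_v$ is already an array. Otherwise, take a prime $\ell$ with $d<\ell\le2d$. It is odd, and $2\ell-1\le a$.

Every $\ell$-cycle of rows lifts to an element of $L$ whose order is a power of $\ell$. As $d<\ell$, this lift fixes all other rows pointwise. Let $g,h$ be such lifts of two cycles with exactly one row $B$ in common. Direct evaluation shows that $ghg^{-1}h^{-1}$ is the product of the 3-cycles $(\omega,g\omega,h\omega)$ over $\omega\in B$. Hence any three rows, in any cyclic order, are cycled by an element of $L$ of order 3 that fixes all remaining points.

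Let $t_3$ be such an element for $(B_1,B_2,B_3)$. For $l\ge4$, conjugate $t_3$ by such an element that sends $B_3$ to $B_l$ and avoids $B_1,B_2$. The result $t_l$ cycles $(B_1,B_2,B_l)$ and agrees with $t_3$ on $B_1$. For each $\omega\in B_1$, place $\omega$, $t_3\omega$ and all $t_l^2\omega$ with $l\ge3$ in one column. With these columns, $t_l$ is the row permutation $(1\,2\,l)$. These permutations generate $\mathrm{Alt}(a)$, so $F_v$ is an array.

*Step 5: The arrays are nested.* Let $v\ne v'$ be narrow, with $F_v\cap F_{v'}\ne\emptyset$. Then two distinct nodes $u\in\mathcal U_v$ and $u'\in\mathcal U_{v'}$ meet. By symmetry, assume that $u'$ lies in a child of $u$. Then $a_{v'}\le|u'|\le d_v$, so
$$|F_{v'}|\le a_{v'}^2/4\le d_v^2/4<a_v-1.$$
Take $\omega\in F_{v'}$ in a row $B$ of $F_v$, and suppose that some $\omega'\in F_{v'}$ lies outside $B$. The even row permutations of $F_v$ that fix $\omega'$ stabilize the block $F_{v'}$. They send $\omega$ to at least $a_v-1$ points, a contradiction. Thus $F_{v'}$ lies in one row of $F_v$.

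*Step 6: One array is crowded.* Suppose that no narrow node gives a $k$-crowded array. We show by induction on $|X|$ that every $X\subseteq[n]$ satisfies
$$p_X(k)\le k^{|X|}\prod_{v\text{ narrow},\ F_v\subseteq X}\frac{4^{a_v}}{a_v!}.$$

Suppose first that $X=F_v$, and put $p=p_{B_1}(k)\ge a$. A multiset of $a$ row orbits corresponds to at most two orbits under the row groups and the even row permutations. Hence
$$p_X(k)\le2\binom{p+a-1}{a}\le\frac{2(2p)^a}{a!}\le\frac{4^a}{a!}\prod_{l=1}^ap_{B_l}(k).$$
Step 5 and the induction hypothesis finish this case. Any other $X$ is a disjoint union of the maximal sets $F_v$ it contains and of singletons. The claim follows because $p_X(k)$ is submultiplicative over disjoint unions.

Since $p_{[n]}(k)\ge1$ and $\sum_va_v\le2n$, we obtain $\prod_{v\text{ narrow}}a_v!\le(16k)^n$. Step 3 then gives $|G|\le(16K_0k)^n$. The proposition holds with $K=16K_0$. ∎

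**Proof of Proposition 3.** If $\gamma\le2K$, take $\mathcal A=2^U$ and any ordering. Otherwise fix a power of two $k$ with $\gamma/(2K)\le k<\gamma/K$. We prove the bound $\partial_\pi A\le12|U|/k$ by induction on $|U|$. The empty case is trivial.

Proposition 2 gives a $k$-crowded array $F$ that is a block for $H$. Its distinct translates are disjoint $k$-crowded arrays. The complement $W$ of their union is invariant, and $H^W$ satisfies the hypothesis with the same $\gamma$.

Given an input, first apply an element of $H$ that arranges it on $W$, by induction. Then arrange each translate $F'$ by Proposition 1, using $H[F']$. This changes no entry outside $F'$. Concatenate the orderings, and let $\mathcal A$ consist of the unions of one set from each sorting family. Each translate adds at most $11|F|/k+1\le12|F|/k$ crossings, which completes the induction.

Under $(*)$, the array has $d\ge2$, since otherwise $H$ contains a 3-cycle. It meets every orbit, since $H[F]$ is nontrivial. Thus $W=\emptyset$, and the counting bound of Proposition 1 gives $\log|\mathcal A|\lesssim|U|/k$. ∎

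**Proof of Lemma 1.** The product formula follows from the definition, and $|H_j|=\gamma_j^{n_j}$ gives $1\le\gamma_j\le n_j$. Since $W_{j+1}$ was a candidate at step $j$, we have $\gamma_j\le\gamma_{j+1}$.

On $H_j$-invariant sets, put $\psi(W)=\log|H_j^W|-|W|\log\gamma_j$. The pointwise stabilizers of $W$ and $W'$ intersect in that of $W\cup W'$, and their product lies in that of $W\cap W'$. Hence $\psi$ is submodular, and the union of all its minimizers is a minimizer. This union is $G$-invariant, because $G^{U_j}$ normalizes $H_j$. For $G$-invariant $W\subseteq U_j$, the choice of $\gamma_j$ gives
$$|H_j^W|=|G^{W_{j-1}\cup W}|/|G^{W_{j-1}}|\ge\gamma_j^{|W|}.$$
Thus $\min\psi\ge0$. ∎

The lower bounds in Theorems 2 and 3 share two elementary facts.

**(F1)** Let $X$ be uniform on $I$, and let $Y\in GX$ be chosen measurably. For invariant $W$, the restriction $Y_W$ has density at most $|G^W|$. This follows from $Y_W\in G^WX_W$ and a union bound.

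**(F2)** If all partial sums of $\xi_1,\xi_2,\dots$ are nonnegative and $b_1\ge b_2\ge\dots>0$, then $\sum_jb_j\xi_j\ge0$. This is summation by parts.

**Proof of Theorem 2.** *Upper bound.* Lemma 1 and Proposition 3 give an ordering and a sorting family $\mathcal A_j$ on each $U_j$. Arrange the layers in order, using the pointwise stabilizer of $W_{j-1}$ at step $j$. Thus every input has a $G$-translate whose sublevel sets meet each $U_j$ in a member of $\mathcal A_j$. Concatenate the orderings. Each junction costs at most $1\le n_j/\gamma_j$, so $\mathrm{cr}(G)\lesssim\kappa(G)$.

*Lower bound.* Fix $\pi$, and put $T=\max_x\min_g\mathrm{tv}_\pi(gx)$. As $n\geq2$, we have $T\ge1$. Let $w$ count the consecutive pairs whose members lie in different layers. Assigning an independent fair bit to each layer gives a $G$-fixed vector with expected variation $w/2$. Hence $w\le2T$.

Cut the ordering at these pairs. For $y\in I$, let $t_j(y)$ be the sum, over the resulting segments in $U_j$, of the first entry plus the variation along the segment. Take $Y$ as in (F1) with $\mathrm{tv}_\pi(Y)\le T$. Then
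$$\sum_jt_j(Y)\le T+w+1\le4T.$$

Integrating one coordinate at a time gives $\int_{[0,1]^{U_j}}e^{-\lambda t_j}\le(2/\lambda)^{n_j}$. With $\lambda_i=2e\gamma_i$, (F1) and Lemma 1 give
$$\mathbb E\exp\Big(-\sum_{i\le j}\lambda_it_i(Y)\Big)\le|G^{W_j}|\prod_{i\le j}(e\gamma_i)^{-n_i}=e^{-|W_j|}.$$
By Jensen's inequality, the partial sums of $\lambda_i\mathbb Et_i(Y)-n_i$ are nonnegative. Applying (F2) with $b_i=1/\lambda_i$ yields $4T\ge\sum_i\mathbb Et_i(Y)\ge\kappa(G)/(2e)$. ∎

### A.3 Proof for Section 4

For an integer $q\ge1$, put $Z_q=D\cap\{0,1/q,\dots,1\}^n$. Applying one nondecreasing map $[0,1]\to[0,1]$ to all entries preserves every chamber. In particular, rounding to the nearest grid point maps $D$ into $Z_q$. Distinct grid points are at distance at least $1/q$. Hence
$$\mathcal N_\varepsilon(D)\ge|Z_q|\ \text{ if }q<\tfrac1{2\varepsilon},\qquad \mathcal N_\varepsilon(D)\le|Z_q|\ \text{ if }q\ge\tfrac1{2\varepsilon}.\tag{6}$$

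**Proof of Theorem 3.** *Lower bound.* Let $q=\lceil1/(2\varepsilon)\rceil-1$, so that $q\ge1/(4\varepsilon)$. Let $Y=\phi_D(X)$, with $X$ uniform on $I$. We write $\mathsf H$ for Shannon entropy and $\mathsf h$ for differential entropy. All entropies below are finite by (F1).

For an integer $M\ge1$ and $\theta\in[0,1)$, consider the $M$ thresholds $(\theta+i)/M$ with $0\le i<M$. Let $Y^{M,\theta}$ record, for each entry of $Y$, the number of thresholds below it. Then $Y^{q,\theta}/q\in Z_q$. Define
$$\eta_j=\int_0^1\mathsf H\big(Y^{q,\theta}_{U_j}\mid Y_{W_{j-1}}\big)\,d\theta.$$
The chain rule and the fact that conditioning reduces entropy give $\sum_j\eta_j\le\log|Z_q|$.

For an integer $r\ge1$, the vector $Y^{qr,\theta}$ locates each entry in an interval of length at most $1/(qr)$. It is the sum of the $r$ vectors $Y^{q,(\theta+l)/r}$ with $0\le l<r$. Subadditivity and integration over $\theta$ therefore give
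$$\mathsf h(Y_{U_j}\mid Y_{W_{j-1}})\le r\eta_j-n_j\log(qr).$$

Choose $r_j=\lceil2\gamma_j/q\rceil$, which is nondecreasing in $j$. By (F1), $\mathsf h(Y_{W_j})\ge-\sum_{i\le j}n_i\log\gamma_i$. Thus all partial sums of $r_i\eta_i-n_i\log(qr_i/\gamma_i)$ are nonnegative. Applying (F2) with $b_i=1/r_i$ gives
$$\log|Z_q|\ge\sum_j\frac{n_j}{r_j}\log\frac{qr_j}{\gamma_j}.$$

Put $u=q/\gamma_j$. If $u\ge2$, then $r_j=1$ and $\log u\ge\frac12\log(1+u)$. If $u<2$, then $2/u\le r_j\le4/u$, so $r_j^{-1}\log(ur_j)\ge(u/4)\log2\ge\frac16\log(1+u)$. By (6) and concavity,
$$\log\mathcal N_\varepsilon(D)\ge\frac16\sum_jn_j\log\Big(1+\frac1{4\gamma_j\varepsilon}\Big)\ge\frac{E_G(\varepsilon)}{24}.$$

*Upper bound.* Take the families $\mathcal A_j$ from the proof of Theorem 2. Each $G$-orbit of chambers contains a chamber whose interior points have all their sublevel sets meeting each $U_j$ in a member of $\mathcal A_j$. The same then holds for its boundary points. Let $D^\star$ be the union of one such chamber from each orbit.

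Let $q=\lceil1/(2\varepsilon)\rceil\le1/\varepsilon$ and $y\in Z_q$. Fix $j$ and put $u=1/(\gamma_j\varepsilon)$. The variation of the integer vector $qy_{U_j}$ is the sum of the crossing counts of $q$ members of $\mathcal A_j$. Its first entry is at most $q\le n_ju$. Its first entry and successive differences therefore form a vector in $\mathbb Z^{n_j}$ of $\ell_1$-norm at most $V=Cn_ju$, where $C\ge1$ is absolute.

There are at most $2^{\min(n_j,V)}\binom{n_j+\lfloor V\rfloor}{n_j}$ such vectors. The logarithm of this number is at most
$$\min\big\{n_j\log(2e(1+V/n_j)),\ V\log(2e(1+n_j/V))\big\}.$$
For $u\ge1$, the first term is $O(n_j\log(1+u))$. For $u<1$, the second is $O(n_j\log(1+u)\log(2+1/u))$. Summing over $j$ and using (6) gives the bound $E_G^+$.

Under $(*)$ there is one layer, and only the case $u<1$ needs improvement. A point of $Z_q$ is determined by $q$ sublevel sets. Proposition 3 therefore gives
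$$\log|Z_q|\le q\log|\mathcal A_1|\lesssim nu\lesssim E_G(\varepsilon).\qquad∎$$

**Proof of Theorem 4.** We show that
$$\tfrac12\mathcal N_{2\varepsilon}(D)\le m_D(\varepsilon)\lesssim\varepsilon^{-3}\mathcal N_{\varepsilon/8}(D).\tag{7}$$

For the lower bound, take a maximal subset of $D$ with pairwise distances greater than $2\varepsilon$. Its size $M$ is at least $\mathcal N_{2\varepsilon}(D)$. After a small perturbation within $D$, each point has distinct entries and is fixed by $\phi_D$. Let $P$ be uniform on these points, with label 0. Given samples $X_1,\dots,X_m$, the function
$$f(x)=\min\{2\varepsilon,\ \min_i\|x-X_i\|_\infty\}$$
is a 1-Lipschitz ReLU network. Its empirical loss is zero, and its expected loss is at least $2\varepsilon(1-m/M)$. This exceeds $\varepsilon$ whenever $m<M/2$.

For the upper bound, partition $D\times[0,1]$ into $M'\le\lceil4/\varepsilon\rceil\,\mathcal N_{\varepsilon/8}(D)$ cells, each within sup distance $\varepsilon/8$ of a center. On each cell, the loss of every admissible $f$ is within $\varepsilon/4$ of its value at the center. The expected $\ell_1$-distance between the true and empirical cell probabilities is at most $\sqrt{M'/m}$, by Cauchy–Schwarz. Hence
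$$\mathbb E\,\mathcal G(\mathcal F_D)\le\varepsilon/2+\sqrt{M'/m},$$
which proves (7).

Since $D$ contains the diagonal of the cube, $\mathcal N_\delta(D)\ge1/(2\delta)$. For $\varepsilon\le1/16$, (7) therefore gives
$$\tfrac12\log\mathcal N_{2\varepsilon}(D)\le\log m_D(\varepsilon)\lesssim\log\mathcal N_{\varepsilon/8}(D).$$
Changing $\varepsilon$ by a constant factor changes $E_G$ and $E_G^+$ by at most constant factors. Theorem 3 completes the proof. ∎
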